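# An area rule for engine starts in the convex control of hybrid vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Convex methods that optimize the speed and power split of a hybrid vehicle usually take the engine on/off sequence as given. This paper optimizes that sequence too, at a cost $\kappa$ per start. We assume that the powertrain is independent of speed and charge, that it has a single on/off crossover without strong regeneration, and that the convex relaxation has a tight solution with multipliers. When time and battery energy are priced and the road has $N$ segments of constant gradient, the relaxed solution and a scalar area rule determine the global optimum to within $5N\kappa$, for every $\kappa$ and every trip length. For small $\kappa$ and nondegenerate cruising speeds, the relaxation gap is found with its exact coefficient. Cycling the engine costs order $\kappa^{2/3}$ at a free speed and $\kappa^{1/2}$ at a speed limit. Under further regularity conditions, this expansion holds up to $O(\kappa)$ with hard battery limits and a deadline.

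## I. INTRODUCTION

Convex optimization is an established tool for planning the speed and energy use of vehicles. Murgovski, Johannesson, Hu, Egardt and Sjöberg [1] gave a condition under which a convex relaxation solves the forward simulation problem of a series hybrid, in which speed is a decision variable. Related relaxations have since been developed for trains [2], [3], energy-limited racing [4] and networks of power converters [5].

In [1] the engine on/off signal is external, and the numerical example warns that changing it may invalidate the sufficient condition for exactness. The signal has been optimized at a prescribed speed in [6], [7], and with start costs in [8]. When speed is free, the vehicle can also store engine output as kinetic energy, which leads to pulse-and-glide driving [9], [10]. A relaxation then switches the engine infinitely fast. It does not say how often a real engine should start, or how much fuel is lost.

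Partial answers exist. For trains with discrete throttle settings and a prescribed sequence of phases, optimal switching speeds are characterized in [11], and necessary conditions on graded track are given in [12]. For general systems, rounding a relaxed control on a grid of $n$ intervals gives an error $O(1/n)$ [13].

This paper shows that, under conditions 1)–3) of Section III, the relaxed solution needs only a local repair. With priced time and battery energy, the repaired trajectory is globally optimal to within five engine starts per segment of constant gradient, plus an arbitrarily small tolerance (Proposition 3). The bound holds for all start costs and does not depend on the trip length or the vehicle parameters. It also yields the exact start cost above which pulse-and-glide stops paying.

In addition, we find the relaxation gap for small start costs on roads with varying gradient (Proposition 4). With hard battery limits and a deadline, the lower bound remains valid for all start costs if the battery price is piecewise constant. A matching upper bound is proved there only for small start costs and under regularity conditions (Proposition 5).

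Several ingredients are borrowed. Holding speeds and steep sections come from train control [12]. Equating an area with a setup cost is known in inventory theory [14], as is the square-root law. The exponent $2/3$ is known from variational models of microstructure [15], [16]. The proofs use a verification argument for optimal switching [17] and the monotonicity of convex Hamiltonian systems [18].

## II. VEHICLE MODEL AND OPTIMIZATION PROBLEMS

Let $s\in[0,s_f]$ be distance, $E=mv^2/2$ kinetic energy and $y(E)=\sqrt{m/(2E)}$ the time per meter. The motion obeys

$$E'=f(E,P,G):=y(E)P-cE-G(s), \tag{1}$$

where $P$ is the net power at the wheels, $c>0$ describes air drag, and the bounded measurable force $G$ collects gravity and rolling resistance.

The engine state $\sigma\in\{0,1\}$ is piecewise constant and is $0$ before departure. The number of starts is $n$. The operating point $u=(P,P_B,P_F)$, consisting of wheel, internal battery and fuel power, lies in a nonempty compact convex set $U_\sigma$. For a series hybrid, $U_\sigma$ is described by

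$$\begin{gathered}P_G+P_B\ge rP_B^2+P_{\rm el}(P_M)+P_A,\qquad P=P_M-P_{\rm brk},\\ P_F=a_0\sigma+a_1P_G,\qquad 0\le P_G\le\sigma P_{G\max},\end{gathered} \tag{2}$$

with constant bounds on $P_B$, on the machine power $P_M$ and on the braking power $P_{\rm brk}\ge0$. Here $P_G$ is generator power, $P_A$ is auxiliary power, and the electrical machine power $P_{\rm el}$ is convex and increasing.

This follows Section IV of [1], with two restrictions: the power limits are constant, and machine losses proportional to speed are treated as a friction force in $G$. As in the relaxations of [1], surplus energy may be discarded. The results do not use the particular form (2), but they require that $U_\sigma$ be independent of speed and charge.

The road consists of $N$ segments, each with constant limits $0<E_{\min}<E_{\max}$. The *constrained problem* is

$$J_\kappa=\inf J,\qquad J=\int_0^{s_f}y(E)P_F\,ds+\kappa n, \tag{3a}$$

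subject to (1), $u\in U_\sigma$ and

$$E\in[E_{\min},E_{\max}],\qquad E(0)=E(s_f)=E_0, \tag{3b}$$

$$E_B'=-y(E)P_B,\quad E_B\in[E_{B\min},E_{B\max}],\quad E_B(0)=E_B(s_f)=E_{B0}, \tag{3c}$$

$$t_f:=\int_0^{s_f}y(E)\,ds\le t_{\max}. \tag{3d}$$

The *priced problem* replaces (3c) and (3d) by a battery price $\xi$, constant on each segment, and a time price $\lambda\ge0$. Define

$$\phi_\sigma(P)=\min\{P_F+\xi P_B+\lambda:\ (P,P_B,P_F)\in U_\sigma\}.$$

This function is convex and continuous on a compact interval, and infinite elsewhere. The priced problem is

$$L_\kappa=\inf L,\qquad L=\int_0^{s_f}y(E)\phi_\sigma(P)\,ds+\kappa n, \tag{4}$$

subject to (1) and (3b).

## III. CONVEX RELAXATION FOR FREE STARTS

### A. Relaxed problem

Let $\eta_\sigma\ge0$ be the time per meter spent in state $\sigma$. The relaxation drops $\kappa n$, replaces $y(E)u$ by a vector in $\eta_0U_0+\eta_1U_1$, and measures time by $\eta_0+\eta_1$, subject to

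$$\eta_0+\eta_1\ge y(E). \tag{5}$$

Both (3) and (4) then become convex. Their values are denoted $\bar J$ and $\bar L$. Constraint (5) is the time relaxation of [1], and a solution is called *tight* if it holds with equality.

Let $\phi$ be the convex envelope of $\min(\phi_0,\phi_1)$, and let

$$w(p)=\min_P\{\phi(P)-pP\}.$$

Three conditions are imposed. The dependence on the segment is suppressed.

**1) Single crossover.** There are powers $P_0<P_1$ such that, on the domain of $\phi$, $\phi_0=\phi$ exactly for $P\le P_0$ and $\phi_1=\phi$ exactly for $P\ge P_1$. In between, $\phi(P)=w^*+p^*P$ with $p^*>0$. Moreover, $P_0\ge-cmv_{\min}^3$.

Thus the engine is best off at low power and on at high power. The last inequality holds whenever $P_0\ge0$. Since $y'(E)=-1/(mv^3)$, it makes $f$ nonincreasing in $E$ for all $P\ge P_0$.

The function $w^*y(E)+cp^*E$ is strictly convex or strictly increasing. It has a unique minimizer $E^*$ within the speed limits, which defines the *holding speed*. Write $y^*=y(E^*)$ and

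$$\begin{aligned}W(E)&=w^*(y(E)-y^*)+cp^*(E-E^*),\\ \rho_\sigma(P)&=\phi_\sigma(P)-w^*-p^*P,\\ R_\sigma(E,P)&=W(E)+y(E)\rho_\sigma(P).\end{aligned} \tag{6}$$

These functions are nonnegative, $W$ increases as $E$ moves away from $E^*$, and $\rho_\sigma(P_\sigma)=0$. The power and the engine duty ratio needed to hold $E^*$ are

$$P^*(s)=\frac{cE^*+G(s)}{y^*},\qquad \theta(s)=\frac{P^*(s)-P_0}{P_1-P_0}.$$

**2) Road classes.** Throughout the interior of each segment, one of $\theta\le0$, $0<\theta<1$ and $\theta\ge1$ holds.

Segments of the middle class are called *gentle*, and the others *steep*. The condition is automatic when $G$ is constant on each segment.

**3) Tight solution with multipliers.** The relaxed priced problem has a tight solution $(\bar E,\bar P)$ and a right-continuous costate $p$ of bounded variation such that

$$\phi(\bar P)-p\bar P=w(p)\ge0\ \text{ a.e.},\qquad dp=\big(cp+w(p)y'(\bar E)\big)ds+d\nu. \tag{7}$$

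The positive part of the measure $\nu$ is carried by the points where $\bar E$ is at an upper limit, and its negative part by those where $\bar E$ is at a lower limit.

These are the usual optimality conditions of a convex control problem [19], with $w(p)$ as the multiplier of (5). For example, if all segments are gentle and have the same $p^*$, with $w^*\ge0$ and $E^*=E_0$, they are satisfied by $\bar E\equiv E^*$ and $p\equiv p^*$.

### B. Structure of the relaxed solution

An interval is a *pure piece* if one engine state satisfies $\phi_\sigma(\bar P)=\phi(\bar P)$ almost everywhere on it. There the real vehicle can follow $\bar E$ at the relaxed cost. An open interval in a gentle segment is a *holding piece* if $\bar E=E^*$ and $p=p^*$ on it.

**Proposition 1.** *Under conditions 1)–3), each segment splits into at most three pure or holding pieces, of which at most one is holding. Let $H$ be the union of the holding pieces. Every trajectory admissible in (4) satisfies*

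$$L-\bar L\ge\kappa n+\int_HR_\sigma(E,P)\,ds, \tag{8}$$

*with equality if it follows the relaxed solution outside $H$.*

*Proof.* **1) Cost identity.** Write $w=w(p)$ and $\bar y=y(\bar E)$. By (7), $\bar L=\int\bar y(w+p\bar P)\,ds$. Substituting $yP=E'+cE+G$ for both trajectories and integrating $p(E-\bar E)'$ by parts gives

$$\begin{aligned}L-\bar L-\kappa n={}&\int y(E)\big[\phi_\sigma(P)-pP-w\big]ds\\&+\int w\big[y(E)-\bar y-y'(\bar E)(E-\bar E)\big]ds-\int(E-\bar E)\,d\nu.\end{aligned} \tag{9}$$

Each of the three terms is nonnegative on every measurable part of the road. On a holding piece, $d\nu=-(cp^*+w^*y'(E^*))\,ds$, so the three integrands add up to $R_\sigma$. They all vanish where a pure piece is followed. This proves (8) and its equality case, once the splitting is established.

**2) A differential inequality.** On the interior of a segment, put $M=(p-p^*)(\bar E-E^*)$. The measure $(\bar E-E^*)\,d\nu$ is nonnegative, so the singular part of $dM$ is nonnegative. Convexity of $y$ and the definition of $w$ give

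$$y'(\bar E)(\bar E-E^*)\ge\bar y-y^*,\qquad (p-p^*)\bar P\ge w^*-w\ge(p-p^*)P_\sigma$$

for both values of $\sigma$. Hence, almost everywhere,

$$\begin{aligned}M'&\ge cp(\bar E-E^*)+w(\bar y-y^*)+\bar y(w^*-w)-(p-p^*)(c\bar E+G)\\&=W(\bar E)+y^*\big[w^*-w-(p-p^*)P^*\big]\\&\ge W(\bar E)+y^*\max_\sigma\,(p-p^*)(P_\sigma-P^*).\end{aligned} \tag{10}$$

Note also that $p>p^*$ implies $\bar P\ge P_1$, and $p<p^*$ implies $\bar P\le P_0$.

**3) Gentle segments.** The maximum in (10) is nonnegative and vanishes only for $p=p^*$. Thus $M$ is nondecreasing, and the sets $\{M<0\}$, $\{M=0\}$ and $\{M>0\}$ are intervals. Inside the middle one, (10) forces $\bar E=E^*$ and $p=p^*$. On each of the others, the continuous function $\bar E-E^*$ has constant sign. Then so has $p-p^*$, and the interval is pure.

**4) Steep segments.** Suppose $P^*\ge P_1$, and put $M_-=\min(p-p^*,0)(\bar E-E^*)$. By the chain rule for functions of bounded variation, $d\min(p-p^*,0)=\chi\,dp$ with $0\le\chi\le1$. The singular part of $dM_-$ is therefore nonnegative. By (10), $M_-'>0$ almost everywhere on $\{p<p^*\}$. On the complement $M_-=0$, so $M_-'=0$ almost everywhere there.

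It follows that $M_-$ is nondecreasing, and that $p\ge p^*$ almost everywhere between any two points where $p\ge p^*$. The segment thus consists of a middle interval with $p\ge p^*$ and two outer intervals with $p<p^*$, any of which may be empty. The outer intervals are pure.

Almost everywhere on $\{p=p^*\}$ we have $M'=0$, so (10) gives $\bar E=E^*$. Then $\bar E'=0$ and $\bar P=P^*\ge P_1$ almost everywhere on that set. The middle interval is therefore pure with the engine on. The case $P^*\le P_0$ is symmetric. $\square$

## IV. CORRECTION FOR COSTLY STARTS

### A. Area rule

On a holding piece, a real vehicle must pay in one of three ways. It can start the engine often, let the speed drift, or leave the efficient powers $P_0$ and $P_1$, for instance by loading the battery. The following quantity balances the three.

For a level $h\ge0$ and road forces $G_1,G_0$, define

$$q_1(E)=\sup_P\frac{[h-R_1(E,P)]_+}{[f(E,P,G_1)]_+},\qquad q_0(E)=\sup_P\frac{[h-R_0(E,P)]_+}{[-f(E,P,G_0)]_+}. \tag{11}$$

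Here $[x]_+=\max(x,0)$, $0/0=0$, and $x/0=\infty$ for $x>0$. Both functions are lower semicontinuous. Set

$$A(h)=\int_{E_{\min}}^{E_{\max}}(q_0+q_1)\,dE,\qquad h_\kappa(G_1,G_0)=\sup\{h:A(h)\le\kappa\}. \tag{12}$$

The function $A$ is nondecreasing and unbounded, with $A(0)=0$. It is the area between the curves $p^*-q_1(E)$ and $p^*+q_0(E)$ in the plane of kinetic energy and its price. The rule raises $h$ as far as possible without letting this area exceed the cost of one start.

**Proposition 2.** *Assume condition 1). Let $(a,b)$ be an interval of length $\ell$ in a gentle segment, on which $G^-\le G\le G^+$. Trajectories below obey (1) and the speed limits.*

*(i) Every trajectory with $n$ starts in $(a,b)$ satisfies*

$$\int_a^bR_\sigma\,ds+\kappa n\ge\ell\,h_\kappa(G^+,G^-)-\kappa.$$

*(ii) For every $h>h_\kappa(G^-,G^+)$, there is a trajectory with $E(a)=E(b)=E^*$ and*

$$\int_a^bR_\sigma\,ds+\kappa n\le\ell h+2\kappa,$$

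*where $n$ includes a start at $a$ if the engine is on there.*

*Proof.* **1) Lower bound.** Use $(G_1,G_0)=(G^+,G^-)$. The claim is trivial if $h_\kappa=0$, so take $0<h<h'<h_\kappa$. Abbreviate $f=f(E,P,G^+)$.

Whenever $R_1(E,P)<h'$, we have $f>0$. Otherwise, the same $P$ would make $q_1$ at level $h'$ at least a positive multiple of $1/|\tilde E-E|$ at nearby points $\tilde E$. This would give $A(h')=\infty$. By compactness, $f$ is bounded away from zero on $\{R_1\le h\}$, so $q_1$ at level $h$ is bounded.

We claim that, for all admissible $E$ and $P$,

$$h-R_1(E,P)\le q_1(E)f(E,P,G^+). \tag{13}$$

For $f>0$ this follows from (11), and for $f=0$ from the preceding paragraph. Let $f<0$, so that $R_1\ge h$. Consider any other power with values $\tilde R_1<h$ and $\tilde f>0$. A convex combination of the two powers has zero net force and therefore cost at least $h$. Convexity of $R_1$ in $P$ gives

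$$(h-\tilde R_1)/\tilde f\le(R_1-h)/(-f).$$

Hence $q_1\le(R_1-h)/(-f)$, which is (13).

Since $G\le G^+$, (13) gives $h-R_1\le q_1(E)E'$ while the engine is on. Each on phase therefore contributes at most $\int q_1\,dE$ to $\int(h-R_\sigma)\,ds$. Symmetrically, each off phase contributes at most $\int q_0\,dE$. There are at most $n+1$ phases of each kind, so

$$\ell h-\int_a^bR_\sigma\,ds\le(n+1)A(h)\le(n+1)\kappa.$$

Letting $h\uparrow h_\kappa$ proves (i).

**2) Feedback laws.** Now use $(G_1,G_0)=(G^-,G^+)$, so that $A(h)>\kappa$. The set $\{W\le h\}$ is an interval $[E^-,E^+]$ of positive length, outside which $q_0$ and $q_1$ vanish.

The region under the graph of $q_1$ over $(E^-,E^+)$ is a union of open rectangles $I\times(0,q)$. Each can be chosen so that a single power satisfies

$$R_1<h,\qquad R_1+qf(E,P,G^-)<h\qquad\text{on }I.$$

Finite unions of these rectangles approximate its area from below. Such a union defines a step function $\hat q_1$, and a power on each step.

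Near the ends of each step, reset $\hat q_1$ to zero and let the power pass linearly to $P_1$. This loses arbitrarily little area, and it does not increase $R_1$, because $P_1$ minimizes the convex function $\rho_1$. Use $P_1$ outside the steps.

Treating the off state likewise gives Lipschitz feedbacks $\hat P_\sigma(E)$, equal to $P_\sigma$ at $E^\pm$, and bounded functions $\hat q_\sigma\ge0$ with $\int(\hat q_0+\hat q_1)\,dE>\kappa$. Since $G^-\le G\le G^+$, motion under these feedbacks satisfies, in the respective engine states,

$$R_\sigma\le h,\qquad h-R_1\ge\hat q_1(E)E',\qquad h-R_0\ge-\hat q_0(E)E'. \tag{14}$$

**3) Relay.** Begin at $E^*$ with the engine off. Start it whenever $E$ reaches $E^-$, and stop it whenever $E$ reaches $E^+$. Condition 1) and gentleness give

$$f(E^-,P_1,G)\ge f(E^*,P_1,G)>0,\qquad f(E^+,P_0,G)\le f(E^*,P_0,G)<0.$$

So $E$ stays in $[E^-,E^+]$. There are finitely many switches, because $E'$ is bounded.

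Between two consecutive starts, $E$ crosses the whole interval in both directions. By (14), $\int(h-R_\sigma)\,ds>\kappa$ over such a cycle. The integrand is nonnegative everywhere, so $\int R_\sigma\,ds+\kappa n\le\ell h+\kappa$.

**4) Final speed.** Suppose $E(b)>E^*$. Solve $\tilde E'=f(\tilde E,P_0,G)$ backward from $\tilde E(b)=E^*$. This solution cannot go below $E^*$, and $E(a)=E^*$, so it meets $E$. Follow $\tilde E$ with the engine off from the meeting point closest to $b$. There $E^*\le\tilde E\le E$, so the running cost $W(\tilde E)$ does not exceed the old one. If $E(b)<E^*$, use $P_1$ instead, which adds at most one start. $\square$

The main result follows.

**Proposition 3.** *Assume conditions 1)–3). Let the holding pieces have lengths $\ell_i$, and let $G_i^-\le G\le G_i^+$ on piece $i$. Then, for every $\kappa>0$,*

$$\sum_i\ell_i\,h_\kappa(G_i^+,G_i^-)-N\kappa\ \le\ L_\kappa-\bar L\ \le\ \sum_i\ell_i\,h_\kappa(G_i^-,G_i^+)+4N\kappa. \tag{15}$$

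*If $G$ is constant on each holding piece, the two sums coincide for $G_i^-=G_i^+$. The relaxed solution, with the relay of Proposition 2 inserted on the holding pieces, is then globally optimal to within $5N\kappa$ plus any chosen positive tolerance.*

*Proof.* There are at most $N$ holding pieces. The lower bound follows from (8) and Proposition 2(i).

For the upper bound, follow the relaxed solution on the pure pieces and use Proposition 2(ii) on the holding pieces. The speed is continuous, and (8) holds with equality. Each pure piece adds at most one start, at its left end. A segment has either at most three pure pieces, or a holding piece and at most two pure pieces. Its additional cost is thus at most $4\kappa$. Finally, let each level $h$ decrease to $h_\kappa(G_i^-,G_i^+)$. $\square$

On a long gentle road with constant $G$, Proposition 2 shows that $h_\kappa(G,G)$ is exactly the optimal excess cost per meter. Let

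$$h_s=\inf\{R_\sigma(E,P):f(E,P,G)=0\}$$

be the excess cost of the best steady driving in a single engine state. Part 1) of that proof gives $A(h)=\infty$ for $h>h_s$. Also, $A$ is left-continuous by monotone convergence. Therefore, at the given prices, *cycling the engine has a lower long-run cost than all steady driving if and only if $\kappa<A(h_s)$.*

### B. Small start costs

A holding piece is called *free* if $E^*$ lies strictly between the speed limits. It is called *limited* if $E^*$ is at a limit and $W'(E^*)\ne0$. On a free piece $W'(E^*)=0$, which gives $W''(E^*)=3cp^*/(2E^*)$.

Put $D=\theta(1-\theta)(P_1-P_0)y^*$. An engine cycle of short length $\tau$ makes the kinetic energy swing by approximately $D\tau$. With derivatives of $W$ evaluated at $E^*$, define

$$C_{1/2}=\int_{\rm limited}\big(2|W'|D\big)^{1/2}ds,\qquad C_{2/3}=\int_{\rm free}\Big(\frac9{32}W''D^2\Big)^{1/3}ds. \tag{16}$$

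**Proposition 4.** *Assume conditions 1)–3), that $G$ is uniformly continuous inside each segment, and that $H$ is nonempty and consists of free or limited pieces. Let $\gamma=1/2$ if some piece is limited, and $\gamma=2/3$ otherwise. Then, as $\kappa\to0$,*

$$L_\kappa-\bar L\sim C_\gamma\kappa^\gamma.$$

*Trajectories within $o(\kappa^\gamma)$ of the optimum have $n\sim\gamma C_\gamma\kappa^{\gamma-1}$ starts. If starts are instead free but limited to $n$, the relaxation gap as $n\to\infty$ is asymptotic to $C_{1/2}^2/(4n)$ in the first case and to $4C_{2/3}^3/(27n^2)$ in the second.*

*Proof.* **1) Value.** Fix $G_1,G_0$ such that

$$\alpha_1=f(E^*,P_1,G_1)>0,\qquad \alpha_0=-f(E^*,P_0,G_0)>0,$$

and put $\hat D=\alpha_0\alpha_1/(\alpha_0+\alpha_1)$.

As $h\to0$, the inequality $R_1<h$ forces $E\to E^*$ and $P\ge P_1-o(1)$. The denominator of $q_1$ is then at least $\alpha_1-o(1)$. The numerator is at most $[h-W]_+$, with equality at $P_1$. The off state is symmetric, so

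$$A(h)\sim\frac1{\hat D}\int[h-W]_+\,dE\sim\begin{cases}\dfrac{4h}{3\hat D}\sqrt{\dfrac{2h}{W''}}&\text{(free)},\\[3mm]\dfrac{h^2}{2\hat D|W'|}&\text{(limited)}.\end{cases} \tag{17}$$

Inverting gives, respectively,

$$h_\kappa\sim\Big(\frac9{32}W''\hat D^2\kappa^2\Big)^{1/3},\qquad h_\kappa\sim\big(2|W'|\hat D\kappa\big)^{1/2}. \tag{18}$$

Subdivide the holding pieces into finitely many intervals. Apply Proposition 2 on each, with $G^-$ and $G^+$ the infimum and supremum of $G$. This gives (15) with a remainder $O(\kappa)$. In the upper bound both $\alpha_\sigma$ are positive. If one vanishes in the lower bound, use $h_\kappa\ge0$ and set $\hat D=0$.

Let $\kappa\to0$ and then refine the subdivision. In both bounds $\hat D\to D$ uniformly, so the sums converge to the integrals in (16).

**2) Number of starts.** Evaluate a nearly optimal trajectory at the start cost $t\kappa$, for fixed $t>0$. This gives

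$$(t-1)\kappa n\ge C_\gamma\kappa^\gamma(t^\gamma-1)+o(\kappa^\gamma).$$

Letting $t\to1$ from both sides yields $\kappa n\sim\gamma C_\gamma\kappa^\gamma$.

Given a budget of $n$ starts, choose $\kappa$ with $n=\gamma C_\gamma\kappa^{\gamma-1}$. The gap is at least $L_\kappa-\bar L-\kappa n\sim(1-\gamma)C_\gamma\kappa^\gamma$. Conversely, for fixed $t>1$, nearly optimal trajectories at cost $t\kappa$ eventually have fewer than $n$ starts. Their gap without start costs is asymptotic to $(1-\gamma)C_\gamma(t\kappa)^\gamma$. Letting $t\downarrow1$ gives the stated constants. $\square$

### C. Battery limits and deadline

We now return to problem (3). The prices must be multipliers of its relaxation.

**4) Consistent prices.** The solution in condition 3) comes from a tight solution $(\bar E,\bar E_B,\bar u)$ of the relaxed constrained problem, with $\bar P_F+\xi\bar P_B+\lambda=\phi(\bar P)$. The price $\xi$ jumps upward only where the battery is full, and downward only where it is empty. The deadline is active if $\lambda>0$.

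The upper bound also needs room to correct small errors.

**5) Regularity.** On every segment, $\rho_\sigma(P)\ge\mu(P-P_\sigma)^2$ for some $\mu>0$. Each holding piece is free or limited, and at least one is free. On each holding piece:

- $G$ is constant, and $\bar E_B$ stays a positive distance from its limits;
- $\bar u=\theta u_1+(1-\theta)u_0$ for constant points $u_\sigma\in U_\sigma$ with wheel powers $P_\sigma$;
- there is a $C^2$ curve $u_1(\varepsilon)\in U_1$, defined near $0$, with $u_1(0)=u_1$, such that the $(P,P_B)$ components of $u_1'(0)$ and $u_1-u_0$ are linearly independent.

The last item says that the battery power can be adjusted in both directions while the engine runs.

**Proposition 5.** *Under conditions 1)–4), the lower bound in (15) holds for $J_\kappa-\bar J$, for every $\kappa>0$. If condition 5) also holds, then as $\kappa\to0$,*

$$J_\kappa=\bar J+C_{1/2}\kappa^{1/2}+C_{2/3}\kappa^{2/3}+O(\kappa). \tag{19}$$

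*This accuracy is attained by cycling the engine periodically on each holding piece, with cycle lengths asymptotic to*

$$\tau_\kappa=\Big(\frac{12\kappa}{W''D^2}\Big)^{1/3}\ \text{(free)},\qquad \tau_\kappa=\Big(\frac{2\kappa}{|W'|D}\Big)^{1/2}\ \text{(limited)}. \tag{20}$$

*The constant in $O(\kappa)$ depends on the problem data.*

*Proof.* **1) Comparison with the priced problem.** For a trajectory feasible in (3), let $\tilde L\ge L$ be its priced cost with $P_F+\xi P_B+\lambda$ in place of $\phi_\sigma(P)$. Summation by parts over the jumps $\Delta\xi$ gives

$$\tilde L-\bar L=J-\bar J+\sum\Delta\xi\,(E_B-\bar E_B)+\lambda(t_f-\bar t_f)\le J-\bar J. \tag{21}$$

This proves the first claim.

**2) Lower bound in (19).** For $q\ge0$, quadratic growth gives

$$R_1+qf(E,P,G)\ge W(E)+qf(E,P_1,G)-\frac{y(E)q^2}{4\mu}.$$

For small $h$ and $W(E)<h$, the right side equals $h$ for some

$$q=\frac{h-W(E)}{\alpha_1}\big(1+O(|E-E^*|+h)\big).$$

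This $q$ bounds $q_1(E)$, and $q_0$ is bounded likewise. Hence $A(h)$ exceeds the last expression in (17) by at most a factor $1+O(h^{1/2})$ on free pieces and $1+O(h)$ on limited pieces. In both cases, $h_\kappa$ is at least its value in (18) minus $O(\kappa)$.

**3) Cycles that conserve both energies.** If $\bar u$ mixes the two engine states with positive weights, both points minimize $P_F+\xi P_B-pP$. Condition 1) then gives $p=p^*$, and quadratic growth gives $P_0<\bar P<P_1$. So $\bar u$ uses a single state on each pure piece, and the vehicle follows it exactly there.

Divide a holding piece of length $\ell$ into cycles of length $\tau=\ell/\lceil\ell/\tau_\kappa\rceil$. Within a cycle, write $E=E^*+\tau z(x)$, where $x\in[0,1]$ is scaled distance and $z(0)=0$. Use $u_1(\varepsilon)$ on $[\beta,\beta+\vartheta]$ and $u_0$ elsewhere, so that $dz/dx=f(E^*+\tau z,P,G)$. Require

$$z(1)=0,\qquad \int_0^1y(E)P_B\,dx=y^*\bar P_B. \tag{22}$$

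At $\tau=0$, these equations say that $\vartheta u_1(\varepsilon)+(1-\vartheta)u_0$ has the same $(P,P_B)$ components as $\bar u$. They are solved by $(\vartheta,\varepsilon)=(\theta,0)$, and their Jacobian there is invertible by condition 5).

The implicit function theorem gives $(\vartheta,\varepsilon)=(\theta,0)+O(\tau)$. This holds for $\beta=0$, for $\beta=1-\vartheta$, and uniformly and continuously for $\beta$ near $(1-\theta)/2$. Up to $O(\tau)$, $z$ is a triangular wave of height $D$.

**4) Limited pieces.** Take $\beta=1-\vartheta$ at an upper limit and $\beta=0$ at a lower limit. The speed limits are then respected for small $\tau$. The mean of $W$ is

$$|W'|D\tau/2+O(\tau^2).$$

Here $\tau^2=O(\kappa)$. Both $\varepsilon$ and the change in travel time are $O(\kappa^{1/2})$.

**5) Free pieces.** The mean of $z$ is $\bar z=D/2-\alpha_0\beta+O(\tau)$, whose leading term changes sign at $\beta=(1-\theta)/2$. The travel time over the piece changes by $\ell\tau\big(y'(E^*)\bar z+O(\tau)\big)$.

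Since $\kappa^{1/2}/\tau\to0$, the intermediate value theorem lets us prescribe any change of order $\kappa^{1/2}$. On one free piece, cancel the total change caused by the limited pieces. On the others, prescribe zero. Then $\tau\bar z=O(\kappa^{1/2})$.

Integrating (1) over a cycle gives

$$\int_0^1yP\,dx=y^*P^*+c\tau\bar z,\qquad\text{while}\qquad\int_0^1y\,dx=y^*+O(\kappa^{1/2}).$$

Together with (22), this shows that the time averages of $(P,P_B)$ differ from those of $\bar u$ by $O(\kappa^{1/2})$. The invertible Jacobian of part 3), applied with the time fraction in place of $\vartheta$, yields $\varepsilon=O(\kappa^{1/2})$.

A triangular wave of height $D$ has variance $D^2/12$. The mean of $W$ is therefore

$$\tfrac12W''\tau^2\big(D^2/12+\bar z^2\big)+O(\tau^3)=W''D^2\tau^2/24+O(\kappa).$$

**6) Total cost.** The battery energy differs from $\bar E_B$ by $O(\tau)$ inside holding pieces and agrees with it elsewhere. The travel time is unchanged. For small $\kappa$, the trajectory is thus feasible in (3), and (21) is an equality.

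The quantity $P_F+\xi P_B+\lambda-p^*P-w^*$ is nonnegative on both $U_\sigma$ and vanishes at $\bar u$. It therefore vanishes at $u_0$ and $u_1$, and it is $O(\varepsilon^2)=O(\kappa)$ at $u_1(\varepsilon)$.

Apply (9) to $\tilde L$. The excess cost per meter on a holding piece is the mean of $W$, plus $\kappa/\tau$, plus $O(\kappa)$. We have $\tau\le\tau_\kappa$ and $\kappa/\tau\le\kappa/\tau_\kappa+\kappa/\ell$. Substituting (20) gives the integrands in (16). The remaining starts cost $O(\kappa)$, which proves (19). $\square$

## V. NUMERICAL EXAMPLE

Consider an illustrative bus with $m=15$ t and $c=4\cdot10^{-4}\,{\rm m}^{-1}$ on a 21 km road with $G=1300$ N. The speed begins and ends at 20 m/s and may vary by 3 m/s in either direction. The deadline is 1050 s, and the battery starts half full.

In (2), let $a_0=20$ kW, $a_1=2.8$, $P_{G\max}=100$ kW, $P_A=0$, $r=10^{-3}\,{\rm kW}^{-1}$ and $|P_B|\le100$ kW. The machine is lossless and rated at 150 kW.

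With $\xi=p=3$ and $\lambda=144$ kW, conditions 1)–5) hold. The whole road is one free holding piece, with $P_0=0$, $P_1=100$ kW, $\theta=1/2$ and $D=1250$ N. The relaxed fuel energy is 157.5 MJ. Driving at constant speed with the engine always on and the battery unused takes 168 MJ.

Table I evaluates the leading terms (18) and (20) for $\kappa=10$ kJ. Its second column concerns the priced problem with $\lambda=288$ kW and an upper speed limit of 20 m/s.

**TABLE I. LEADING-ORDER VALUES.**

| | Free speed | At the speed limit |
|---|---|---|
| Cycle length | 504 m | 115 m |
| Speed swing | 2.1 m/s | 0.5 m/s |
| Number of starts | 42 | 182 |
| Relaxation gap | 0.63 MJ | 3.6 MJ |

For either priced problem, evaluating the area rule (12) exactly determines the global optimum to within $5\kappa=0.05$ MJ.

## VI. CONCLUSION

This paper extends convex control of speed and power split to an optimized engine on/off sequence with start costs. Under conditions 1)–3), the relaxed solution needs repair only where it holds a constant speed, and an area rule gives the cost of that repair. For the priced problem on a road with piecewise constant gradient, the remaining uncertainty is at most five starts per segment, for every start cost. With battery limits and a deadline, conditions 4) and 5) give the optimum up to $O(\kappa)$ for small start costs.

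Powertrain maps that depend on speed or charge, and relaxed solutions that are not tight, are not covered. A matching upper bound for large start costs under hard battery limits also remains open.
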